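\documentclass[10pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ob}{\overline{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\title{\scshape Sparsely observed $P$-stationary SVAR processes:\\
\large Causal identification up to a single sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

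\begin{document}
\maketitle

\begin{abstract}
A $P$-stationary structural vector autoregressive (SVAR) process is a linear causal model whose graph and coefficients vary with period $P$. We show that, for a large class of these models, causal identification from temporally incomplete observations is the same problem as identification from complete observations. The processes must depend on their own past, and the lags must obey a degree bound. Otherwise the graph is arbitrary: it may be sparse or cyclic, and it may contain contemporaneous links and latent processes. The observation times may be arbitrarily sparse, asynchronous and aperiodic. For almost every parameter, the observed covariances determine the whole spectral density of the visited phases, up to at most one sign flip. A parity condition on the observation times decides whether the flip occurs. For a model of order $p$ sampled every $R$ steps, the only condition on $R$ is $\gcd(P,R)<p$, and this threshold is sharp. Without latent processes and contemporaneous links, we also treat order one and characterize the periodic patterns that identify the graph and all coefficients.
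\end{abstract}

\section{Introduction}
Time series are often recorded more slowly than their components interact, and different components are often recorded at different times. Most covariances of the underlying process are then unavailable. The usual identification formulas of linear causal inference, such as regression, instrumental variables and the half-trek criterion, cannot be evaluated.

Reiter \cite{reiter} introduced $P$-stationary structural equation processes as a graphical framework for this problem, and asked which link functions of a $P$-stationary SVAR process are determined by a given observation pattern. The sufficient condition in \cite{reiter} requires instruments whose cross-covariances with the target and its parents are observed at every lag. Such instruments need not exist. If all processes are sampled every $R\geq2$ steps, with $R$ coprime to $P$, then no pair of phases is observed at every lag.

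In this paper we reduce the question to its counterpart for complete observations. A \emph{phase} of a process is a residue class of times modulo $P$. We attach two integers to every observed process. Its \emph{gap} is the largest distance between consecutive phases in which it is observed, and its \emph{depth} is read off from the lags on the graph. In a model of order $p$ with all self-links, the depth is $p$. Theorem \ref{thm:main} shows that, if depth exceeds gap, observing a phase infinitely often is generically as informative as observing it in every period. There is one exception. If all observations within each phase are an even number of periods apart, the model cannot be distinguished from the one obtained by changing the sign of the process in every second period. Hence every identification criterion for complete data carries over to sparse data, including criteria for latent confounding.

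Consider, for example, the chain $u\to v\to w$ with a latent confounder $v\leftarrow l\to w$. Let all four processes have order two, with coefficients that depend on the month. Suppose that $u,v,w$ are recorded once every $25$ months. Then the monthly effect of $v$ on $w$, at every lag and in each of the twelve months, is generically identified from second moments.

The proof works with the poles of the spectral density. Sparse observations determine these poles up to roots of unity. Depth forces the residues at the poles to satisfy a linear relation, which is an instance of the residue theorem. Our main technical result, Proposition \ref{prop:rigid}, states that they satisfy no other linear relation with constant coefficients, however sparse the graph is. This leaves only a common sign for the roots of unity.

Section \ref{sec:prelim} fixes the model, and Section \ref{sec:modes} studies its poles and residues. Section \ref{sec:id} contains the identification results and examples showing their limits. The appendices contain the two computations on which these results rest.

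\subsection{Related work}
We use the model of \cite{reiter}, which builds on the frequency domain theory of process graphs in \cite{reiterII}. Periodically correlated processes go back to Gladyshev \cite{gladyshev}; see \cite{dzikowski} for structural periodic autoregressions with complete data. The criterion of \cite{reiter} needs neither self-links nor lag bounds, and it gives a formula at each frequency separately. Our results need both assumptions and combine information across frequencies, but they require no set of lags to be observed in full.

The closest earlier results concern a single stationary autoregression. Telser \cite{telser} observed that subsampling fixes its roots up to roots of unity, and proposed using the remaining second moments to choose between the candidates. Palm and Nijman \cite{palm} pointed out the sign ambiguity. Mlikota \cite{mlikota} describes the identified set by matching roots and residues. He conjectures that the sign is the only ambiguity, and proves this for sampling interval two and for real roots. Proposition \ref{prop:alias} is a periodic, multivariate version of this matching. The simplest case of Theorem \ref{thm:main} gives the conclusion of the conjecture for almost all parameters, though not for all. For scalar continuous-time autoregressions, generic uniqueness from uniform samples was proved in \cite{ward,kirshner}. Aliasing in multivariate first-order systems is studied in \cite{phillips,hansen}.

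For stationary vector autoregressions, Anderson et al.\ \cite{anderson} prove generic identifiability when some component is observed at every time. Their genericity refers to the unrestricted model, in which each sparse graph is a null set. Gong et al.\ \cite{gong} and Tank et al.\ \cite{tank} allow all components to be subsampled, but assume order one and non-Gaussian noise. These three papers do not allow latent processes or periodic coefficients.

We also borrow two standard devices. The degree bounds in Definition \ref{def:weights} are weights of Douglis--Nirenberg type \cite{dn}. Proving a generic statement by deleting all links outside a few paths is common in algebraic statistics; see \cite{sullivant,reiter}.

\subsection{Basic notation}
We write $[n]=\{1,\dots,n\}$. Let $V$ be a finite set of processes. A \emph{point} is an element $x=(v,t)$ of $V\times\Z$, and $x+k=(v,t+k)$. The \emph{phase} of $x$ is $x+P\Z$. The set $F=V\times\{0,\dots,P-1\}$ contains one point of each phase. For a kernel $K$ with $K(x+P,x'+P)=K(x,x')$, we set
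\[
\widehat K(x,x';z)=\sum_{k\in\Z}K(x+kP,x')z^k,
\]
and we write $\widehat K(z)$ for the restriction to $F\times F$. Note that
\begin{equation}\label{eq:shift}
\widehat K(x+P,x';z)=z^{-1}\widehat K(x,x';z),\qquad \widehat K(x,x'+P;z)=z\widehat K(x,x';z).
\end{equation}

\section{Preliminaries}\label{sec:prelim}
\subsection{$P$-stationary SVAR processes}
A \emph{$P$-stationary time series graph} $\G$ is a set of links $(u,t-k)\to(v,t)$ between distinct points, with bounded lags $k\geq0$, that is invariant under translation by $P$. Links with $u=v$ are \emph{self-links}. The \emph{component graph} has vertex set $V$, and has an edge $u\to v$ for $u\neq v$ if some link leads from $u$ to $v$. Parents and ancestors refer to this graph, and $v\in\anc(v)$.

A parameter $\theta=(\Phi,\Omega)$ consists of a coefficient for each translation class of links and a variance for each phase. The model is
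\[
\X_x=\sum_{a\to x}\phi(a\to x)\,\X_a+\eta_x,
\]
where the $\eta_x$ are centered and uncorrelated, with variances $\omega_x$. We write it as $A\X=\eta$. Then $\widehat A(z)$ is a polynomial matrix, and we set $\Delta(z)=\det\widehat A(z)$. The reciprocals of the zeros of $\Delta$ are the \emph{multipliers}.

A real parameter is \emph{stable} if all $\omega_x$ are positive and $\Delta$ has no zero with $|z|\leq1$. In that case the solution is $\X=\Psi\eta$, where $\widehat\Psi=\widehat A^{-1}$. Its covariance kernel $c(x,x')=\mathbb E[\X_x\X_{x'}]$ has the spectral density
\begin{equation}\label{eq:spec}
\Sp(x,x';z)=\widehat c(x,x';z)=\sum_{a\in F}\widehat\Psi(x,a;z)\,\omega_a\,\widehat\Psi(x',a;z^{-1}).
\end{equation}
The right-hand side is a rational function of $z$ and $\theta$, and we use it to define $\Sp$ for complex parameters as well. The \emph{link function} of $u\to v$ is the $P\times P$ matrix $-\widehat A_{v,v}^{-1}\widehat A_{v,u}$. It agrees with the one in \cite{reiter} up to transposition and the choice of representatives for the phases.

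A stable parameter is \emph{generic} if its coordinates are algebraically independent over $\Q$. Lebesgue-almost every stable parameter is generic.

\subsection{Order and depth}
\begin{definition}\label{def:weights}
A \emph{weighting} of $\G$ assigns to each $v\in V$ an integer \emph{order} $p_v\geq0$ and an integer \emph{depth} $d_v\leq p_v$, such that every link $(u,t-k)\to(v,t)$ satisfies
\[
k\leq p_v-d_v+d_u .
\]
The \emph{total order} is $N=\sum_vp_v$. A weighted graph is \emph{autodependent} if it contains all self-links $(v,t-k)\to(v,t)$ with $k\in[p_v]$, and processes of order zero have no parents.
\end{definition}

\begin{example}\label{ex:standard}
Call $\G$ \emph{standard of order $p\geq 1$} if all lags are at most $p$ and all self-links of lags $1,\dots,p$ are present. The links between different processes are arbitrary and may depend on the phase. Such a graph is autodependent with $p_v=d_v=p$. Correlated innovations can be included by adding latent processes of order and depth zero with contemporaneous links.
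\end{example}

\subsection{Zeros of exponential polynomials}
Let $b(k)=\sum_jq_j(k)\nu_j^k$, with finitely many distinct $\nu_j\in\C\setminus\{0\}$ and complex polynomials $q_j$. The Skolem--Mahler--Lech theorem \cite{lech} states that $\{k\geq0\mid b(k)=0\}$ is the union of a finite set and finitely many infinite arithmetic progressions.

\begin{lemma}\label{lem:sml}
If $b(k)=0$ for infinitely many $k\geq0$ and $q_i\neq0$, then $\nu_i/\nu_j$ is a root of unity for some $j\neq i$.
\end{lemma}
\begin{proof}
There are $k_0$ and $R\geq1$ with $b(k_0+Rn)=0$ for all $n\geq0$. The sequences $(n^m\nu^n)_{n\geq 0}$ are linearly independent for distinct pairs $(m,\nu)$ with $\nu\neq0$. Hence $\nu_i^R=\nu_j^R$ for some $j\neq i$.
\end{proof}

\section{The modes of a $P$-stationary SVAR process}\label{sec:modes}
\subsection{Modal decomposition}
Suppose that there are $N$ distinct multipliers $\mu_1,\dots,\mu_N$. The \emph{modes} are the kernels
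\[
C_i(x,x')=\lim_{z\to1/\mu_i}(1-\mu_iz)\,\Sp(x,x';z),\qquad i\in[N].
\]
By \eqref{eq:shift}, they satisfy
\begin{equation}\label{eq:floquet}
C_i(x+nP,x'+n'P)=\mu_i^{\,n-n'}C_i(x,x').
\end{equation}
At large positive lags the covariance is the sum of the modes. The depth measures how far this formula extends towards negative lags.

\begin{proposition}\label{prop:modal}
Let $\theta$ be a stable parameter on a weighted graph of total order $N$.
\begin{enumerate}
\item We have $\deg\Delta\leq N$. For fixed $x,x'$ and large $k$, the sequence $c(x+kP,x')$ is an exponential polynomial whose bases are multipliers.
\item If there are $N$ distinct multipliers, then for $x=(v,t)$ and $x'=(v',t')$,
\begin{equation}\label{eq:modal}
c(x,x')=\sum_{i=1}^NC_i(x,x')\qquad\text{whenever }t'<t+d_v .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
For $x=(v,t)$ and $a=(u,s)$ in $F$, put $\widetilde A(\xi)_{x,a}=\xi^{t-s}\widehat A(x,a;\xi^P)$. Each link contributes to this entry a monomial whose exponent is its lag. So the entry is a polynomial of degree at most $p_v-d_v+d_u$, and
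\[
\widetilde A(\xi)=\diag(\xi^{p_v-d_v})\,B(\xi^{-1})\,\diag(\xi^{d_u})
\]
for a polynomial matrix $B$. Since $\widetilde A(\xi)$ is similar to $\widehat A(\xi^P)$, we get $\Delta(\xi^P)=\xi^{PN}\det B(\xi^{-1})$. Thus $\deg\Delta\leq N$, with equality exactly when $B(0)$ is invertible.

Next, we have
\[
c(x+kP,x')=\frac1{2\pi\mathrm i}\oint_{|z|=1}\Sp(x,x';z)\,z^{-k-1}\,dz .
\]
By \eqref{eq:spec}, the finite poles of $\Sp$ outside the unit circle are zeros of $\Delta$. For large $k$ we may move the contour to infinity, which proves the first part.

In the second part $B(0)$ is invertible. As $\xi\to\infty$, the rows of $\widetilde A(\xi)^{-1}$ belonging to $v$ are therefore $O(|\xi|^{-d_v})$, because $p_u-d_u\geq0$ for all $u$. The matrix $\widetilde A(\xi^{-1})^{-1}$ stays bounded, because $\Delta(0)\neq0$. Hence
\[
\Sp(x,x';\xi^P)=\xi^{t'-t}\sum_{a\in F}[\widetilde A(\xi)^{-1}]_{x,a}\,\omega_a\,[\widetilde A(\xi^{-1})^{-1}]_{x',a}=O(|\xi|^{t'-t-d_v})
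\]
for $x,x'\in F$. By \eqref{eq:shift}, the bound holds for all $x,x'$. If $t'<t+d_v$, we may thus move the contour to infinity already for $k=0$. The residue of $\Sp(x,x';z)/z$ at $1/\mu_i$ is $-C_i(x,x')$, which gives \eqref{eq:modal}.
\end{proof}

\subsection{Linear relations between the modes}
Let $x=(v,t)$ and $x'=(v,t')$, with $|t-t'|<d_v$. Then \eqref{eq:modal} applies in both directions, and symmetry of $c$ gives $\sum_iC_i(x,x')=\sum_iC_i(x',x)$. The next proposition shows that the coefficients of this relation cannot be changed, except by a common factor.

\begin{proposition}\label{prop:rigid}
Let $\theta$ be a generic parameter on an autodependent graph. Then there are $N$ distinct multipliers, and no quotient of two of them is a root of unity. Moreover, there is a partition $[N]=\bigcup_{u\in V}I_u$ with $|I_u|=p_u$ such that the following hold for $I(v)=\bigcup_{u\in\anc(v)}I_u$ and all points $x=(v,t)$, $x'=(v,t')$.
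\begin{enumerate}
\item $C_i(x,x')\neq0$ for every $i\in I(v)$.
\item Let $p_v\geq2$ and $t\neq t'$. If $\alpha_i,\beta_i$ are algebraic numbers with
\begin{equation}\label{eq:relation}
\sum_{i=1}^N\alpha_iC_i(x,x')=\sum_{i=1}^N\beta_iC_i(x',x),
\end{equation}
then $\alpha_i=\beta_j$ for all $i,j\in I(v)$.
\end{enumerate}
\end{proposition}

The proof is in Appendices \ref{app:path} and \ref{app:rigid}. It continues \eqref{eq:relation} to complex, unstable models supported on a single path, and then lets poles inside and outside the unit circle collide.

\section{Identification from temporally incomplete observations}\label{sec:id}
\subsection{Observation patterns}
\begin{definition}
An \emph{observation pattern} is a set $O\subset V\times\Z$ such that every phase that meets $O$ contains points of $O$ at arbitrarily late times. Its \emph{completion} is $\Ob=O+P\Z$. A process $v$ is \emph{observed} if it has a point in $O$, and \emph{latent} otherwise. The \emph{gap} $g_v$ of an observed process is the largest distance between two consecutive times of $v$ in $\Ob$. The pattern is \emph{even} if any two points of $O$ in the same phase differ by a multiple of $2P$.
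\end{definition}

This includes the semi-periodic patterns of \cite{reiter}, in which each process is observed on a finite union of arithmetic progressions. It also includes patterns of density zero. If every phase of $v$ is visited, and in particular if $P=1$, then $g_v=1$.

Even patterns have an unavoidable ambiguity. If $O$ is even, there is a function $\eps:V\times\Z\to\{\pm1\}$ with $\eps(x+P)=-\eps(x)$ and $\eps=1$ on $O$. It is unique on $\Ob$. The process $\eps(x)\X_x$ is a $P$-stationary SVAR process on the same graph, with coefficients $\eps(a)\eps(x)\phi(a\to x)$. We call its parameter $\theta^\eps$ the \emph{flip} of $\theta$. Its covariance kernel $c^\eps(x,x')=\eps(x)\eps(x')c(x,x')$ agrees with $c$ on $O\times O$. The flip replaces $\widehat A(z)$ by $D\widehat A(-z)D$, where $D$ is a diagonal sign matrix. So it preserves stability, negates all multipliers, and replaces each entry $h(z)$ of a link function by $\pm h(-z)$.

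Fix an integer $L\geq0$. The \emph{observable covariances} are the numbers $c(x,x')$ with $x,x'\in O$ at least $L$ time steps apart. The case $L=0$ is the usual one. Allowing $L>0$ covers additive measurement errors that are uncorrelated with $\X$ and have a finite range of correlation.

\begin{question}
Which features of the model that are determined by the covariances on $\Ob$ are already determined by the observable covariances?
\end{question}

For Sections \ref{sec:alias} and \ref{sec:main}, we fix an autodependent graph $\G$ of total order $N$, a generic parameter $\theta$ and a pattern $O$. We assume that every observed process has depth at least one. We also assume that every process is an ancestor of an observed one, since the others can be deleted.

\begin{definition}
A \emph{competitor} is a stable $P$-stationary SVAR model that contains the observed processes and has the same observable covariances as $\theta$. Its graph must admit a weighting of total order at most $N$ in which each observed process $v$ has depth at least $d_v$.
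\end{definition}

A competitor need not be generic or autodependent. It may have a different graph and different latent processes.

\subsection{What aliasing can change}\label{sec:alias}
All covariances lie in the field $\Q(\theta)$, since the sum in \eqref{eq:modal} is symmetric in the multipliers. Let $\mathbb K_O\subset\Q(\theta)$ be the subfield generated by the observable covariances, and let $\mathbb K$ be the algebraic closure of $\Q(\theta)$ in $\C$.

We call a kernel $c'$ on $\Ob\times\Ob$ an \emph{alias} in either of two cases: it is the covariance kernel of a competitor, or it equals $\sigma\circ c$ for an automorphism $\sigma$ of $\mathbb K$ that fixes $\mathbb K_O$ pointwise. Aliases of the first kind will give uniqueness, and those of the second kind will give rational formulas.

\begin{proposition}\label{prop:alias}
For every alias $c'$ there are roots of unity $\zeta_1,\dots,\zeta_N$ and a function $n:\Ob\to\Z$ with $n(x+P)=n(x)+1$ such that
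\begin{equation}\label{eq:twist}
c'(x,x')=\sum_{i=1}^N\zeta_i^{\,n(x)-n(x')}C_i(x,x')
\end{equation}
for all $x=(v,t)$ and $x'=(v',t')$ in $\Ob$ with $t'<t+d_v$. Furthermore,
\begin{equation}\label{eq:onO}
\zeta_i^{\,n(x)}=1\qquad\text{for all }x=(v,t)\in O\text{ and }i\in I(v).
\end{equation}
\end{proposition}
\begin{proof}
By Proposition \ref{prop:modal}, each sequence $c'(x+kP,x')$ is eventually an exponential polynomial with bases in a fixed set $M$ of at most $N$ numbers. This set consists of the multipliers of the competitor, or of the numbers $\sigma(\mu_i)$.

Fix $i$. Choose an observed process $v$ with $i\in I(v)$, and a point $x\in O$ of $v$. The sequence $c(x+kP,x)-c'(x+kP,x)$ vanishes for infinitely many $k\geq0$. If $\mu_i\notin M$, its coefficient of $\mu_i^k$ is $C_i(x,x)\neq0$. By Lemma \ref{lem:sml}, some other base then differs from $\mu_i$ by a root of unity. That base is not one of the $\mu_j$, so it lies in $M$. In either case $M$ contains a number $\zeta_i\mu_i$, with $\zeta_i$ a root of unity. These $N$ numbers are distinct, so they exhaust $M$.

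It follows that $c'$ has a decomposition \eqref{eq:modal} into kernels $C_i'$ that satisfy \eqref{eq:floquet} with $\zeta_i\mu_i$ in place of $\mu_i$. For a competitor this is Proposition \ref{prop:modal}. For $\sigma\circ c$, apply $\sigma$ to \eqref{eq:floquet} and \eqref{eq:modal}, and renumber.

Choose $R\geq1$ with $\zeta_i^R=1$ for all $i$. In each phase of $\Ob$, choose a point $o\in O$ such that $o+kRP\in O$ for infinitely many $k\geq0$. This is possible by the pigeonhole principle. Define $n$ by $n(o+kP)=k$. For each such $o$ and each $x'\in O$, we have
\[
\sum_i\bigl(C_i'(o,x')-C_i(o,x')\bigr)\mu_i^{Rk}=0
\]
for infinitely many $k\geq0$. Lemma \ref{lem:sml} gives $C'_i(o,x')=C_i(o,x')$ for all $i$. Taking for $x'$ one of the chosen points and using \eqref{eq:floquet}, we obtain
\[
C_i'(x,x')=\zeta_i^{\,n(x)-n(x')}C_i(x,x')\qquad\text{on }\Ob\times\Ob .
\]
This proves \eqref{eq:twist}. Finally, let $x=(v,t)\in O$ lie in the phase of $o$. Then $C_i(o,x)=C_i'(o,x)=\zeta_i^{-n(x)}C_i(o,x)$. Since $C_i(o,x)\neq0$ for $i\in I(v)$, this proves \eqref{eq:onO}.
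\end{proof}

\subsection{Reduction to complete observations}\label{sec:main}
\begin{theorem}\label{thm:main}
The competitors have only finitely many different covariance kernels on $\Ob\times\Ob$. Suppose, in addition, that every process is an ancestor of an observed process $v$ with
\[
d_v>g_v,
\]
and that the processes of positive order span a connected subgraph of the component graph, ignoring directions. Then the following hold.
\begin{enumerate}
\item If $O$ is not even, every competitor has covariance kernel $c$ on $\Ob\times\Ob$.
\item If $O$ is even, every competitor has covariance kernel $c$ or $c^\eps$ on $\Ob\times\Ob$, and both occur.
\item Let $f(\theta)$ be a rational function over $\Q$ of covariances on $\Ob\times\Ob$. If $O$ is even, assume that $f(\theta^\eps)=f(\theta)$. Then $f$ is a rational function over $\Q$ of finitely many observable covariances.
\end{enumerate}
\end{theorem}

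The exceptional set of parameters does not depend on $O$ or $L$. If the component graph is strongly connected, a single observed process with $d_v>g_v$ suffices, and the other observed processes may be visited in just one phase.

\begin{proof}
Let $c'$ be an alias, with $\zeta_i$ and $n$ as in Proposition \ref{prop:alias}. For each observed process, fix two distinct points of $O$ in one phase. Let $R_0$ be the product of their distances, counted in periods. This number does not depend on $c'$, and \eqref{eq:onO} gives $\zeta_i^{R_0}=1$ for all $i$. By \eqref{eq:twist} and symmetry, $c'$ is determined by the $\zeta_i$ and by the values of $n$ modulo $R_0$ on $F\cap\Ob$. So there are finitely many aliases.

Now let $v$ be observed with $d_v>g_v$, so that $p_v\geq2$. Let $x',x$ be consecutive points of $v$ in $\Ob$, and put $\delta=n(x)-n(x')$. Their distance is less than $d_v$, so \eqref{eq:twist} applies in both directions. Symmetry of $c'$ gives
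\[
\sum_i\zeta_i^{\delta}\,C_i(x,x')=\sum_i\zeta_i^{-\delta}\,C_i(x',x).
\]
By Proposition \ref{prop:rigid}, $(\zeta_i\zeta_j)^\delta=1$ for all $i,j\in I(v)$. As the consecutive pairs run through one period, their exponents $\delta$ add up to $1$. Hence $\zeta_i\zeta_j=1$ for all $i,j\in I(v)$, including $i=j$. Thus $\zeta_i$ is constant on $I(v)$, with value $1$ or $-1$.

Every process lies in $\anc(v)$ for some such $v$. If $u\to u'$ is an edge and $u'\in\anc(v)$, then $u\in\anc(v)$ as well. By connectedness, all $\zeta_i$ are therefore equal to one sign $\zeta$, and \eqref{eq:twist} and symmetry give
\[
c'(x,x')=\zeta^{\,n(x)-n(x')}c(x,x')\qquad\text{on }\Ob\times\Ob .
\]
If $\zeta=1$, then $c'=c$. If $\zeta=-1$, then $n$ is even on $O$ by \eqref{eq:onO}. So $O$ is even, $(-1)^n=\eps$ on $\Ob$, and $c'=c^\eps$. Since $\theta^\eps$ is a competitor when $O$ is even, the first two parts follow.

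For the third part, let $\sigma$ be an automorphism of $\mathbb K$ that fixes $\mathbb K_O$ pointwise. We have shown that $\sigma\circ c$ equals $c$, or possibly $c^\eps$ if $O$ is even. In both cases $\sigma(f(\theta))=f(\theta)$. As $\mathbb K$ is algebraically closed of characteristic zero, the elements fixed by all such $\sigma$ are exactly those of $\mathbb K_O$. Hence $f(\theta)$ is a rational expression in finitely many observable covariances. The coordinates of $\theta$ are algebraically independent, so this is an identity of rational functions.
\end{proof}

Let $\Theta(O)$ be the set of stable parameters on $\G$ that have the same observable covariances as $\theta$. Let $\Theta_{\rm full}$ be the set of those that have the same covariances as $\theta$ on all of $\Ob\times\Ob$.

\begin{corollary}\label{cor:transfer}
Under all the assumptions of Theorem \ref{thm:main},
\[
\Theta(O)=\begin{cases}\Theta_{\rm full}&\text{if $O$ is not even},\\ \Theta_{\rm full}\cup\Theta_{\rm full}^{\,\eps}&\text{if $O$ is even}.\end{cases}
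\]
In particular, a link function is identifiable from $O$ if and only if it is identifiable from complete records of the visited phases. For even $O$, both statements are understood up to the flip.
\end{corollary}
\begin{proof}
Every element of $\Theta(O)$ is a competitor. If its kernel on $\Ob\times\Ob$ is $c^\eps$, then its flip lies in $\Theta_{\rm full}$. The reverse inclusions are clear.
\end{proof}

\begin{remark}
If the terms of a linear recurrent sequence lie in a field, its generating function is rational over that field. So part 3 of Theorem \ref{thm:main} applies to the coefficients of any link function that is given by a rational formula over $\Q$ in the spectral density of the visited phases, with the stated proviso for even patterns. For $P=1$, this includes the links identified by the latent factor half-trek criterion of \cite{reiterII}. The flip also preserves the ranks of all submatrices of $\Sp$ over the rational functions. The rank conditions used in \cite{reiterII} for $d$- and $t$-separation are therefore determined for even patterns too.
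\end{remark}

\begin{example}
Let $\G$ be standard of order $p$ with connected component graph, and let the observed processes be sampled at the times $R\Z$. Then $g_v=\gcd(P,R)$, and the pattern is even exactly when $R/\gcd(P,R)$ is even. So Theorem \ref{thm:main} applies in full whenever $\gcd(P,R)<p$.

For the example in the introduction, take $p=2$, $P=12$ and $R=25$, with cross-links of lag one in every phase. The pattern has gap one and is not even. Since $u$ is uncorrelated with $l$ and with the noise of $v$ and $w$, we have
\[
\widehat A_{v,v}\Sp_{v,u}+\widehat A_{v,u}\Sp_{u,u}=0,\qquad \widehat A_{w,w}\Sp_{w,u}+\widehat A_{w,v}\Sp_{v,u}=0 .
\]
The first equation shows that $\Sp_{v,u}$ is invertible, because $\widehat A_{v,u}$ has exactly one non-zero entry in each row and column. By the second, the link function of $v\to w$ equals $\Sp_{w,u}\Sp_{v,u}^{-1}$. It is therefore identified, although no entry of $\Sp$ is linearly identifiable in the sense of \cite{reiter}.
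\end{example}

\subsection{Models without latent processes}
A model of order one has depth at most one, so the condition $d_v>g_v$ fails. Uncorrelated innovations can take its place. By a \emph{lagged model of order $p$} we mean any stable $P$-stationary SVAR model on $V$ whose lags all lie in $[p]$.

\begin{theorem}\label{thm:sufficient}
Let $\G$ be standard of order $p\geq1$, without contemporaneous links and with connected component graph. If $p=1$, assume $|V|\geq2$. Let $\theta$ be generic and let $O$ be an observation pattern. The set of lagged models of order $p$, on any graph, that have the same observable covariances as $\theta$ is
\begin{enumerate}
\item infinite, if some phase of some process is never visited;
\item $\{\theta,\theta^\eps\}$, with $\theta^\eps\neq\theta$, if all phases are visited and $O$ is even;
\item $\{\theta\}$, if all phases are visited and $O$ is not even.
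\end{enumerate}
In the last two cases the time series graph is identified. In the last case $\theta$ is a rational function of finitely many observable covariances.
\end{theorem}
\begin{proof}
If a phase is never visited, multiply $\X$ by a positive constant on that phase. This changes its noise variance and no observable covariance, which proves the first part.

Now let $\Ob=V\times\Z$. Every model in question is a competitor, with all orders and depths equal to $p$. We claim that the roots of unity in Proposition \ref{prop:alias} are all equal to one sign, both for these competitors and for the aliases $\sigma\circ c$. For $p\geq2$ this was shown in the proof of Theorem \ref{thm:main}. For $p=1$ it is Lemma \ref{lem:one} in Appendix \ref{app:one}. The remainder of the proof of Theorem \ref{thm:main} now applies unchanged.

A lagged model is recovered rationally from its full covariance kernel, by regressing $\X(t)$ on $\X(t-1),\dots,\X(t-p)$. The covariance matrix of these regressors is invertible because all noise variances are positive. Finally, $\theta^\eps$ has the same graph as $\theta$ and the multipliers $-\mu_i$, none of which is a multiplier of $\theta$.
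\end{proof}

For $P=p=1$, this is the model of \cite{gong}. Thus, on every connected graph with all self-links, non-Gaussian noise is generically needed at most to fix one sign.

\subsection{Sharpness}
The first two examples show that $d_v>g_v$ cannot be weakened to $d_v\geq g_v$, for any value of the depth. In both, the ambiguity occurs on an open set of parameters, and hence at generic ones.

\begin{example}[Depth and gap equal to one]
Let $P=1$, let $u$ and $v$ have order and depth one, and let $u\to v$ have lags $0$ and $1$. This model consists of all stable equations $\X(t)=B\X(t-1)+e(t)$ with $B$ lower triangular and $\mathrm{Cov}(e(t))$ positive definite. For $O=V\times2\Z$, the observable covariances are given by $B^{2k}\Sigma$, where $\Sigma=\mathrm{Cov}(\X(t))$.

Let $B$ be close to $\diag(1/2,1/3)$ and $\Sigma$ close to the identity. Obtain $B'$ from $B$ by negating one eigenvalue and keeping the eigenvectors. Then $B'$ is lower triangular, $B'^2=B^2$, and $\Sigma-B'\Sigma B'^\top$ is positive definite. This gives a competitor other than $\theta$ and its flip. The example also shows why Theorem \ref{thm:sufficient} excludes contemporaneous links when $p=1$.
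\end{example}

\begin{example}[Depth and gap equal to $d\geq2$]
Take one standard process of order $d$, with $P=d$, observed at the times $2d\Z$. Put $Y_j(k)=\X(j+kd)$ for $j\in[d]$, and $Y_0=0$. The model contains the systems
\[
Y_j(k)=\mu_jY_j(k-1)+Y_{j-1}(k)+\eta_j(k),\qquad j\in[d].
\]
The visited phase $Y_d$ has spectral density $\sum_j\omega_j\prod_{l\geq j}|1-\mu_lz|^{-2}$. Its autocovariance is therefore $\sum_l\gamma_l\mu_l^{|k|}$, where $\gamma=M(\mu)\omega$. The matrix $M(\mu)$ is lower triangular, its column $j$ depends only on $\mu_j,\dots,\mu_d$, and
\[
M(\mu)_{j,j}^{-1}=(1-\mu_j^2)\prod_{l>j}(1-\mu_l\mu_j)(1-\mu_l/\mu_j).
\]
Choose $1>\mu_1>\dots>\mu_d>0$, and put $\mu'=(-\mu_1,\mu_2,\dots,\mu_d)$ and $\omega'=M(\mu')^{-1}M(\mu)\omega$. Then $\omega_1'$ is a positive multiple of $\omega_1$, and $\omega'=\omega$ when $\omega_1=0$. So $\omega'$ is positive if $\omega$ is positive and $\omega_1$ is small.

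The two systems have the same autocovariances at all even $k$, and they differ in the sign of exactly one multiplier. Near either system, the map from the full parameter space to $(\mu,\gamma)$ is smooth by Proposition \ref{prop:modal}, and it is a submersion because $M$ is invertible. Hence the ambiguity persists on an open set.
\end{example}

\begin{example}[No positive depth]
Let $P=1$. Let $v$ have order one, with self-coefficient $\phi$, and let a latent white noise act on $v$ with lags $0,1,2$. This forces $d_v<0$. For small $\phi$, the autocovariances $c_0,c_1,c_2$ of $v$ range over a set with interior points, and $c_k=\phi^{k-2}c_2$ for $k\geq2$. If $v$ is observed on $2\Z$, then $c_1$ can be varied without changing any observable covariance. So even the finiteness statement in Theorem \ref{thm:main} needs a depth assumption.
\end{example}

\section{Discussion}
\subsection{Summary}
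When depth exceeds gap, the identifying power of an observation pattern generically depends on two things: which phases it visits, and whether it is even. The length of the intervals between observations plays no further role. With latent processes, the question of \cite{reiter} thus reduces to the question for complete records of the visited phases. For standard models without latent processes and contemporaneous links, Theorem \ref{thm:sufficient} answers it outright and identifies the graph as well.

\subsection{Future work}
Our results concern population covariances. For semi-periodic patterns these can be estimated from one trajectory, whereas aperiodic patterns may require repeated trajectories. The rational formulas of Theorem \ref{thm:main} are not explicit, and we have no bound on their conditioning. One should expect it to deteriorate as the observations become sparser.

We have also not classified the individual graphs that fall outside our assumptions. If the depth is positive but at most the gap, the ambiguity is finite, and a graphical description of it remains open. Missing self-links lead to a similar question.

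\appendix
\section{Specialization to path models}\label{app:path}
Let $\G$ be autodependent, and let $[N]=\bigcup_uI_u$ be a partition with $|I_u|=p_u$. Let $u_0\to\dots\to u_m$ be a path in the component graph without repeated vertices, where $m=0$ is allowed. For each $r\in[m]$, choose a link $(u_{r-1},s_r)\to(u_r,t_r)$ of $\G$. A \emph{path model} is a complex parameter of the following form.
\begin{itemize}
\item The self-coefficients $\phi_u(k)$ do not depend on time and are given by
\[
1-\sum_{k}\phi_u(k)\xi^k=a_u(\xi):=\prod_{i\in I_u}(1-\lambda_i\xi).
\]
Here the $\lambda_i$ are non-zero, and the $2N$ numbers $\lambda_i^{\pm P}$ are distinct.
\item All cross-coefficients vanish, except possibly those of the chosen links and their translates by $P\Z$.
\item The $\omega_x$ are arbitrary.
\end{itemize}
In a path model, the matrix $\widetilde A(\xi)$ from the proof of Proposition \ref{prop:modal} is block triangular. Its diagonal blocks are $a_u(\xi\Pi)$, where $\Pi$ is the cyclic shift of order $P$. Hence $\Delta(z)=\prod_i(1-\lambda_i^Pz)$, and we number the multipliers by $\mu_i=\lambda_i^P$.

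\begin{lemma}\label{lem:special}
A generic parameter $\theta$ has $N$ distinct multipliers. The partition $(I_u)$ can be chosen such that every polynomial relation with algebraic coefficients among the numbers $\mu_i$ and $C_i(x,x')$ that holds at $\theta$ also holds in every path model.
\end{lemma}
\begin{proof}
Let $U$ be the set of complex parameters for which $\Delta(0)\neq0$, $\deg\Delta=N$, and the $N$ multipliers and their reciprocals are $2N$ distinct numbers. This set is Zariski open and defined over $\Q$. It contains the path models, so it is non-empty and contains $\theta$.

Let $Z$ be the variety of pairs consisting of a point of $U$ and an ordering of its multipliers. The projection $Z\to U$ is a finite unramified covering. So the connected components of $Z$ are its irreducible components. They are defined over $\overline\Q$, and each of them maps onto $U$. By \eqref{eq:spec}, $\Delta(z)\Delta(z^{-1})\Sp(x,x';z)$ is a polynomial in $z^{\pm1}$ and the parameter. Each $C_i(x,x')$ is therefore a regular function on $Z$, defined over $\Q$.

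Let $Z_0$ be the component containing $(\theta,\mu_1,\dots,\mu_N)$. The coordinates of this point have transcendence degree $\dim Z_0$. So a regular function over $\overline\Q$ that vanishes at this point vanishes on all of $Z_0$.

Fix a path model with all cross-coefficients zero, and a point of $Z_0$ above it. This point numbers the $N$ multipliers, each of which comes from one process. Let $I_u$ be the set of numbers given to the multipliers of $u$. For any path and any choice of links, the path models for this partition, ordered by $\mu_i=\lambda_i^P$, form a connected subset of $Z$. Indeed, they are parameterized by a Zariski open subset of a complex vector space. This subset contains the point just fixed, so it lies in $Z_0$.
\end{proof}

We will use an explicit formula for the spectral density of a path model. For a process $u$ of positive order, let $\psi_u(k)$ be the coefficient of $\xi^k$ in the power series of $1/a_u(\xi)$. It vanishes for $k<0$. For $k\geq0$,
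\[
\psi_u(k)=\sum_{i\in I_u}\rho_i\lambda_i^k,\qquad \rho_i=\prod_{l\in I_u\setminus\{i\}}(1-\lambda_l/\lambda_i)^{-1}.
\]
Writing an integer $e$ as $e=\bar e+qP$ with $0\leq\bar e<P$, we obtain
\begin{equation}\label{eq:gamma}
\Gamma_u(e;z):=\sum_k\psi_u(e+kP)z^k=z^{-q}\sum_{i\in I_u}\frac{\rho_i\lambda_i^{\bar e}}{1-\mu_iz},\qquad
\lim_{z\to1/\mu_i}(1-\mu_iz)\Gamma_u(e;z)=\rho_i\lambda_i^e .
\end{equation}

Suppose that $u_0$ has positive order. Then so do all processes on the path. Put $v=u_m$, and give the chosen links the coefficient $1$. Let $\omega=1$ on the phase of $(u_0,0)$, and $\omega=0$ elsewhere. We call this path model \emph{normalized}. Set $t_0=0$, $e_r=s_{r+1}-t_r$ for $0\leq r<m$, and $e_m=t-t_m$. Summing over the translates of the chosen links gives
\begin{equation}\label{eq:path}
f(t;z):=\widehat\Psi\bigl((v,t),(u_0,0);z\bigr)=\prod_{r=0}^m\Gamma_{u_r}(e_r;z).
\end{equation}
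Let $J=\bigcup_rI_{u_r}$. Up to a Laurent polynomial in $z$, the function $f(t;z)$ equals $\sum_{k\in J}f_k(t)/(1-\mu_kz)$, where
\begin{equation}\label{eq:fk}
f_k(t)=\rho_k\lambda_k^{e_r}\prod_{r'\neq r}\Gamma_{u_{r'}}(e_{r'};1/\mu_k)\qquad\text{for }k\in I_{u_r}.
\end{equation}
Call a rational function of $\lambda$ \emph{regular} if it has no pole where the $\mu_k$ are non-zero and distinct. The $f_k(t)$ and the coefficients of the Laurent polynomial are regular. For $x=(v,t)$ and $x'=(v,t')$, we have $\Sp(x,x';z)=f(t;z)f(t';z^{-1})$. Thus $C_k(x,x')=0$ for $k\notin J$, and for $k\in J$,
\begin{equation}\label{eq:poles}
C_k(x,x')=f_k(t)f(t';\mu_k)=\sum_{l\in J}\frac{f_k(t)f_l(t')}{1-\mu_k\mu_l}+\text{a regular function}.
\end{equation}

We examine these poles on the irreducible hypersurfaces $H_i=\{\lambda_i=1\}$ and $H_{ij}=\{\lambda_i\lambda_j=1\}$, where $i\neq j$. At a general point of either, the $\mu_k$ are non-zero and distinct. The equation $\mu_k\mu_l=1$ holds there only for $k=l=i$ on $H_i$, and only for $\{k,l\}=\{i,j\}$ on $H_{ij}$.

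\begin{lemma}\label{lem:nonzero}
Let $i\in I_{u_0}$ and $j\in I_v\setminus\{i\}$. In the normalized path model:
\begin{enumerate}
\item $f_i(t)$ does not vanish identically on $H_i$ (no index $j$ is needed here);
\item $f_j(t)$ does not vanish identically on $H_{ij}$;
\item if $p_v\geq2$ and $t\neq t'$, then $W=f_i(t)f_j(t')-f_j(t)f_i(t')$ does not vanish identically on $H_{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two consequences of \eqref{eq:gamma}. For fixed $z\neq0$, the function $\Gamma_u(e;z)$ of $(\lambda_l)_{l\in I_u}$ is not identically zero, since it has a pole along $\mu_lz=1$. For $l\in I_u$, the function $\Gamma_u(e;\mu_l)$ is not identically zero either, since it has a pole along $\lambda_l=1$.

On $H_i$, the $\Gamma$-factors of $f_i(t)$ in \eqref{eq:fk} are of the first type, with $z=1$. This proves the first part.

If $m=0$, then $f_j(t)=\rho_j\lambda_j^t$. On $H_{ij}$ we also have $W=\rho_i\rho_j(\lambda_i^{t-t'}-\lambda_i^{t'-t})$, so the other two parts hold.

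Let $m\geq1$, and restrict to $H_{ij}$, where $\mu_i=1/\mu_j$. The factors of $f_i$ and $f_j$ that belong to inner vertices of the path are of the first type. The factor $\Gamma_{u_0}(e_0;\mu_i)$ of $f_j$ is of the second type. This proves the second part. It also shows that $W$ is a non-zero function times
\[
\Gamma_v(t-t_m;\mu_j)\,\lambda_j^{t'}-\Gamma_v(t'-t_m;\mu_j)\,\lambda_j^{t}.
\]
Since $p_v\geq2$, there is an index $l\in I_v\setminus\{j\}$. Multiply the last expression by $1-\mu_l\mu_j$, and set $\lambda_l=1/\lambda_j$. By \eqref{eq:gamma}, the result is
\[
\rho_l\bigl(\lambda_l^{t-t_m}\lambda_j^{t'}-\lambda_l^{t'-t_m}\lambda_j^{t}\bigr)=\rho_l\lambda_j^{t_m}\bigl(\lambda_j^{t'-t}-\lambda_j^{t-t'}\bigr),
\]
which is not identically zero.
\end{proof}

\section{Uniqueness of the residue relation}\label{app:rigid}
\begin{proof}[Proof of Proposition \ref{prop:rigid}]
Take the partition from Lemma \ref{lem:special}. A relation $\mu_i^R=\mu_j^R$ with $i\neq j$ and $R\geq1$ fails in some path model, so it fails at $\theta$.

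Let $i\in I(v)$. Choose a path without repeated vertices from the process $u_0$ with $i\in I_{u_0}$ to $v$, and consider the normalized path models. By \eqref{eq:poles}, the restriction of $(1-\mu_i^2)C_i(x,x')$ to $H_i$ is $f_i(t)f_i(t')$. This is not identically zero by Lemma \ref{lem:nonzero}. So $C_i(x,x')\neq0$ in some path model, and hence at $\theta$.

Now assume \eqref{eq:relation}. By Lemma \ref{lem:special}, it holds in the normalized path models, as an identity of rational functions in $\lambda$. Multiplying by $1-\mu_i^2$ and restricting to $H_i$ gives
\[
(\alpha_i-\beta_i)f_i(t)f_i(t')=0 .
\]
Thus $\alpha_i=\beta_i$ for every $i\in I(v)$.

Next, let $j\in I_v\setminus\{i\}$. Multiplying by $1-\mu_i\mu_j$ and restricting to $H_{ij}$ gives
\[
(\alpha_i-\beta_j)f_i(t)f_j(t')+(\alpha_j-\beta_i)f_j(t)f_i(t')=0 .
\]
Since $\beta_i=\alpha_i$ and $\beta_j=\alpha_j$, this reads $(\alpha_i-\alpha_j)W=0$. Lemma \ref{lem:nonzero} gives $\alpha_i=\alpha_j$. So all $\alpha_i$ and $\beta_i$ with $i\in I(v)$ equal $\alpha_j$, for any fixed $j\in I_v$.
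\end{proof}

\section{Processes of order one}\label{app:one}
\begin{lemma}\label{lem:one}
In the setting of Theorem \ref{thm:sufficient}, let $p=1$ and $\Ob=V\times\Z$. Let $c'$ be an alias that either comes from a lagged model of order one or has the form $\sigma\circ c$. Then the $\zeta_i$ in Proposition \ref{prop:alias} are all equal to $1$ or all equal to $-1$.
\end{lemma}
\begin{proof}
For $t\geq t'$, let $M_{t,t'}$ be the $V\times V$ matrix whose entry $(v,v')$ is the right-hand side of \eqref{eq:twist} at $x=(v,t)$ and $x'=(v',t')$. At $\theta$, these are the covariance matrices of $c'$. Hence $M_{t,t}$ is symmetric and invertible, and
\begin{equation}\label{eq:diag}
M_{t,t}-M_{t,t-1}M_{t-1,t-1}^{-1}M_{t,t-1}^\top\quad\text{is diagonal}.
\end{equation}
Indeed, for a lagged model of order one this matrix is the covariance matrix of $\eta(t)$, and all three properties are preserved by $\sigma$.

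We keep $\zeta_i$ and $n$ fixed. After clearing the determinant, Lemma \ref{lem:special} carries the symmetry and \eqref{eq:diag} over to all path models in which $M_{t-1,t-1}$ is invertible. This holds for a general path model. Indeed, when the cross-coefficients vanish and the parameter is stable, $M_{t-1,t-1}$ is the diagonal matrix of variances.

Let $u\to v$ be an edge, with $I_u=\{i\}$ and $I_v=\{j\}$, and consider the path models on this edge. In them, $u$ receives no input from other processes. So $C_k((u,t),\cdot)=0$ for $k\neq i$, and $C_i((u,t),\cdot)=\lambda_iC_i((u,t-1),\cdot)$ by \eqref{eq:gamma}. Row $u$ of $M_{t,t-1}$ is therefore $\lambda'$ times row $u$ of $M_{t-1,t-1}$, where $\lambda'=\zeta_i^{\,n(u,t)-n(u,t-1)}\lambda_i$. Symmetry and \eqref{eq:diag} now give
\[
[M_{t,t}]_{v,u}=[M_{t,t}]_{u,v},\qquad \lambda'\,[M_{t,t-1}]_{v,u}=[M_{t,t}]_{u,v}.
\]
Put $x=(v,t)$, $x'=(u,t')$ and $\delta=n(x)-n(x')$. Written out, these two equations state that
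\begin{equation}\label{eq:edge}
\zeta_i^{\delta}C_i(x,x')+\zeta_j^{\delta}C_j(x,x')=\zeta_i^{-\delta}C_i(x',x)
\end{equation}
for $t'=t$ and for $t'=t-1$, respectively.

By continuity, \eqref{eq:edge} also holds in the normalized path model. There we have $\Sp(x,x';z)=f(t;z)\Gamma_u(t';z^{-1})$ and $\Sp(x',x;z)=\Gamma_u(t';z)f(t;z^{-1})$. So \eqref{eq:edge} becomes
\[
\zeta_i^{\delta}f_i(t)\,\Gamma_u(t';\mu_i)+\zeta_j^{\delta}f_j(t)\,\Gamma_u(t';\mu_j)=\zeta_i^{-\delta}\lambda_i^{t'}f(t;\mu_i).
\]
Comparing the poles along $H_i$ and along $H_{ij}$ gives
\[
(\zeta_i^{\delta}-\zeta_i^{-\delta})f_i(t)\lambda_i^{t'}=0\ \text{ on }H_i,\qquad
(\zeta_j^{\delta}-\zeta_i^{-\delta})f_j(t)\lambda_i^{t'}=0\ \text{ on }H_{ij}.
\]
By Lemma \ref{lem:nonzero}, $(\zeta_i^2)^\delta=(\zeta_i\zeta_j)^\delta=1$. The two values of $\delta$ differ by $n(u,t)-n(u,t-1)$, and these differences add up to $1$ over one period. Hence $\zeta_i^2=\zeta_i\zeta_j=1$, that is, $\zeta_i=\zeta_j=\pm1$. The component graph is connected and has at least one edge, so the lemma follows.
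\end{proof}

\end{document}
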